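# Uniform errors of Walk-on-Spheres Monte Carlo: almost linear sample complexity and a threshold for modified distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Walk-on-Spheres estimators of Beznea et al. and of Kleinberg and Kruse use the same $n$ samples for all starting points and run every walk for $M$ steps. The known bounds on their uniform error deteriorate as $M$ grows, and on convex domains in $\mathbb R^d$ they require at least of order $d^2$ samples. We ask whether additional steps can really do harm. For the exact distance function on a convex domain and Lipschitz boundary data they cannot: the uniform statistical error is $O(\sqrt{d/n}\,\log d)$ for all $M\le\infty$. This is optimal up to the logarithm when the Lipschitz constant may grow polynomially in $d$. For modified distances the answer depends on the nondegeneracy constant $\beta$, and we determine the critical value $\beta_d\in(1/2,1)$. Above it, the rate $n^{-1/2}$ holds uniformly in $M$. Below it, every polytope carries a modified distance for which, at every fixed $n$, the uniform error tends to the full oscillation of the boundary data.

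## 1 Introduction & Problem formulation

Let $d\ge2$, let $D\subseteq\mathbb R^d$ be nonempty, open and convex with $\operatorname{diam}(D)\le1$, let $B$ be a standard Brownian motion, and let $\tau^x$ be the exit time of $x+B$ from $D$. We study uniform approximations of
$$w(x)=\mathbb E\big[h_0(\tau^x,x+B_{\tau^x})\big]+\mathbb E\Big[\int_0^{\tau^x}h_1(s,x+B_s)\,ds\Big],\qquad x\in D .$$
Here $h_0,h_1\colon[0,\infty)\times\overline D\to[-1,1]$ satisfy $|h_i(s,x)-h_i(t,y)|\le\Lambda(|s-t|+|x-y|)$ for some $\Lambda\ge1$. The normalizations can be arranged by Brownian scaling and linearity. Up to an explicit factor, solutions of elliptic Dirichlet problems with constant drift and killing have this form [3, Section 2].

The Walk-on-Spheres algorithm is due to Muller [6], and its number of steps was analyzed in [5, 2]. We consider the version introduced by Beznea et al. [1] and extended to time-dependent data by Kleinberg and Kruse [3]. Let $r$ be the distance to $\partial D$ and let $\beta\in(0,1]$. Let $\bar r$ be a *$(\beta,0)$-distance*, that is, a Lipschitz function on $\overline D$ with $\beta r\le\bar r\le r$, and let $L$ be its Lipschitz constant. Put $X_0^x=x$, $\tau_0^x=0$, and
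$$X_k^x=X_{k-1}^x+\bar r(X^x_{k-1})\,\xi_k,\qquad \tau_k^x=\tau_{k-1}^x+\bar r(X^x_{k-1})^2\rho_k .$$
The $\xi_k$ are uniform on the unit sphere, and the $\rho_k$ are copies of the exit time of $B$ from the unit ball. Let $(V_k,Y_k)$ follow the normalized time-space occupation measure of $B$ up to that exit time. All these inputs are independent. One sample is
$$f_x=h_0(\tau^x_M,X^x_M)+\frac1d\sum_{k=1}^M\bar r(X^x_{k-1})^2\,h_1\big(\tau^x_{k-1}+\bar r(X^x_{k-1})^2V_k,\;X^x_{k-1}+\bar r(X^x_{k-1})Y_k\big),$$
and the estimator $\bar w_{n,M}$ is the average of $n$ independent copies of the field $x\mapsto f_x$. If $h_1=0$ we also admit $M=\infty$, taking the upper limit in $f_x$.

The inputs do not depend on $x$. This is what allows [1, 3] to turn one realization of $\bar w_{n,M}$ into a neural network. Both papers control the supremum over $x$ through the Lipschitz bound $(1+L)^M$ for $x\mapsto X_M^x$. Even for $h_1=0$, this produces an error term of order $\sqrt{dM/n}$ (see [3, Theorem 4.9]), so $n$ has to be chosen after $M$. For accuracy $\varepsilon$ on convex domains, the best previous result we know is $M=O(d\log(d/\varepsilon))$ and $n=O(d^2\varepsilon^{-2}\log^3(d/\varepsilon))$ [1, Section 1.1]. Walks with common inputs also appear in Shardlow's work on the fractional Laplacian [7], which proves $L^2$-estimates under assumptions that are checked numerically.

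We ask whether the growth in $M$ is real: *can a longer walk make the estimator worse?* There are two main results. Throughout, $c,C\in(0,\infty)$ denote absolute constants which may change from line to line.

First, for $\bar r=r$ and $h_1=0$, Theorem 4.2 shows for all $n$ and all $M\le\infty$ that
$$\mathbb E\Big[\sup_{x\in D}\big|\bar w_{n,M}(x)-\mathbb E\bar w_{n,M}(x)\big|\Big]\le C\sqrt{\frac{d\,\log (d)\log(d\Lambda)}{n}} .$$
The theorem also treats source terms and gives a central limit theorem in the supremum norm. Up to logarithms, it lowers the sample complexity from $d^2\varepsilon^{-2}$ to $d\varepsilon^{-2}$ (Corollary 4.3), which is optimal for this estimator (Proposition 4.4). The main step is to show that, on the time scale on which Brownian motion leaves $D$, the walk typically stretches small balls only by a factor polynomial in $d$.

Second, let $u$ be the first coordinate of $\xi_1$, and let $\beta_d\in(1/2,1)$ be the unique zero of
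$$\Psi(\beta)=\mathbb E\big[\log\big(1+\max\{u,\beta u\}\big)\big].\tag{1.1}$$
Theorem 5.3 shows that $\beta_d$ is a sharp threshold. For $\beta>\beta_d$ and $h_1=0$, the rate $n^{-1/2}$ holds uniformly in $M$. For $\beta<\beta_d$, the limits $n\to\infty$ and $M\to\infty$ need not commute, even on a cube.

Section 2 collects estimates for a single walk. Section 3 studies the dependence on the starting point. Section 4 contains the error analysis, and Section 5 establishes the threshold.

## 2 The Walk-on-Spheres process in a convex domain

We write $\mathbb B(x,\eta)$ for closed balls and $Z$ for a standard normal vector in $\mathbb R^d$. We extend $r$ to $\mathbb R^d$ as the signed distance, which is concave and $1$-Lipschitz. There is a Borel choice of unit vectors $\nu(y)$ with
$$r(y')\le r(y)+\langle\nu(y),y'-y\rangle,\qquad y,y'\in\mathbb R^d. \tag{2.1}$$
For $y\in\overline D$, the vector $\nu(y)$ is an inner normal at the boundary point $y-r(y)\nu(y)$.

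For fixed $x$ we may realize the walk as $X_k^x=x+B_{\tau^x_k}$, where the $\tau_k^x$ are the successive exit times from the spheres [3, Section 3]. Then $(\tau_k^x,X_k^x)$ converges almost surely to $(\tau_\infty^x,X^x_\infty)=(\tau^x,x+B_{\tau^x})$. The first lemma is essentially contained in [1, 3].

**Lemma 2.1.** *For all $x\in D$:*

1. $\mathbb E[r(X^x_k)^{1/2}]\le r(x)^{1/2}(1-\beta^2/(8d))^k$;
2. $\mathbb E[\tau^x]\le r(x)$ *and* $\mathbb E[(\tau^x)^2]\le2r(x)$;
3. $|w(x)-\mathbb E\bar w_{n,M}(x)|\le3\Lambda\sqrt d\,e^{-\beta^2M/(16d)}$.

*Proof.* Item 1 follows from (2.1), the symmetry of $u$, $\mathbb E u^2=1/d$, and
$$\tfrac12\big(\sqrt{1+v}+\sqrt{1-v}\big)\le1-v^2/8,\qquad |v|\le1.\tag{2.2}$$
The domain lies in a slab of width $1$ with one face at distance $r(x)$ from $x$. This and Kac's moment formula give item 2. Finally, the bias equals
$$\mathbb E\Big[h_0(\tau^x,X_\infty^x)-h_0(\tau_M^x,X_M^x)+\int_{\tau_M^x}^{\tau^x}h_1(s,x+B_s)\,ds\Big],$$
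and $d^{-1}\mathbb E|X^x_\infty-X^x_M|^2=\mathbb E[\tau^x-\tau_M^x]\le\mathbb E r(X_M^x)\le e^{-\beta^2M/(8d)}$. This gives item 3. ∎

Since $D$ is not assumed smooth, we need to know that the walk rarely comes close to a kink of $r$. For a convex or concave function $f$, let $K_f(\eta,\omega)$ be the set of $y$ such that two sub- or supergradients of $f$, taken at points of $\mathbb B(y,\eta)$, differ by at least $\omega$. The next lemma is a uniform version of an averaging argument of Lee, Sidford and Vempala [4].

**Lemma 2.2.** *If $f\colon\mathbb R^d\to\mathbb R$ is $1$-Lipschitz and convex or concave, then for all $x\in\mathbb R^d$ and $\sigma,\eta,\omega>0$,*
$$\mathbb P\big(x+\sigma Z\in K_f(\eta,\omega)\big)\le 8d^2\eta/(\sigma\omega).$$

*Proof.* Let $f$ be convex, let $y\in K_f(\eta,\omega)$, and let $g_0$ be a subgradient at $y$. Put $\phi(v)=f(y+v)-f(y)-\langle g_0,v\rangle\ge0$. At some point of $\mathbb B(0,\eta)$, the function $\phi$ has a subgradient of norm at least $\omega/2$. Hence $\phi\ge\eta\omega/2$ somewhere in $\mathbb B(0,2\eta)$. This ball lies in the convex hull of the points $\pm te_i$, where $t=2\eta\sqrt d$. Therefore
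$$\eta\omega/2\le\sum_{i=1}^d\big(f(y+te_i)+f(y-te_i)-2f(y)\big).$$
The pure second derivatives of $x\mapsto\mathbb Ef(x+\sigma Z)$ are at most $1/\sigma$. So for $y=x+\sigma Z$ the nonnegative right-hand side has mean at most $dt^2/\sigma$, and Markov's inequality applies. ∎

The law of one step is singular, but two steps are enough to avoid kinks. The proof uses the estimate for overlaps of annuli familiar from circular maximal functions (see [10]).

**Lemma 2.3.** *Let $\bar r=r$, $y\in D$, $\eta\in(0,1/4]$ and $\omega>0$. Then*
$$\mathbb P\big(r(X_1^y)\ge r(y)/4,\ X_2^y\in K_r(\eta r(y),\omega)\big)\le Cd^2\omega^{-1/2}\eta^{1/4}.$$

*Proof.* Translate and scale so that $y=0$ and $r(0)=1$. Then $X_2=\xi_1+r(\xi_1)\xi_2$. Put $K=K_r(\eta,\omega)$ and $K'=K_r(2\eta,\omega)$. The plane $E$ spanned by $\xi_1,\xi_2$ is uniformly distributed. Given $E$, the pair $(\xi_1,\xi_2)$ has a density with respect to two independent uniform points on the unit circle of $E$. It is proportional to $|\sin\angle(\xi_1,\xi_2)|^{d-2}$ and hence bounded by $C\sqrt d$.

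For a unit vector $e\in E$ with $r(e)\ge1/4$, let
$$A_e=\{z\in E:\ ||z-e|-r(e)|\le\eta\}\subseteq\mathbb B(0,4),$$
and let $A_e=\emptyset$ otherwise. The $\eta$-neighbourhood of $K$ lies in $K'$. So the fraction of the middle circle of $A_e$ that lies in $K$ is at most $|A_e\cap K'|/(\pi\eta)$, where $|\cdot|$ denotes area.

Subtracting the equations of two such circles shows that $A_e\cap A_{e'}$ lies in a strip of width $C\eta/|e-e'|$. A circle of radius at most $3$ meets a strip of width $v$ in length at most $C\sqrt v$. Thus $|A_e\cap A_{e'}|\le C\eta^{3/2}|e-e'|^{-1/2}$. It follows that the average of $\mathbf 1_{A_e}$ over $e$ has $L^2(E)$-norm at most $C\eta^{3/4}$. By Cauchy–Schwarz, the probability in question is at most
$$C\sqrt d\,\eta^{-1/4}\big(\mathbb E|K'\cap E\cap\mathbb B(0,4)|\big)^{1/2}.$$
Since $\mathbb P(1/2\le|Z|\le2\sqrt d)\ge1/2$, Lemma 2.2 gives
$$\mathbb E|K'\cap E\cap\mathbb B(0,4)|=2\pi\int_0^4\mathbb P(v\xi_1\in K')\,v\,dv\le Cd\int_0^8\mathbb P(\sigma Z\in K')\,\sigma\,d\sigma\le Cd^3\eta/\omega .\qquad∎$$

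Call $z\in\partial D$ *$(\delta,\omega)$-flat* if any two inner unit normals at points of $\partial D\cap\mathbb B(z,\delta)$ differ by at most $\omega$. Let $z(x,e)$ be the point where the ray from $x$ in direction $e$ meets $\partial D$. Item 1 below is classical.

**Lemma 2.4.** *Let $x\in D$.*

1. *The law of $X_\infty^x$ is at most twice the law of $z(x,\xi_1)$.*
2. *The probability that $X_\infty^x$ is not $(\delta,\omega)$-flat is at most $Cd^{5/2}\delta/(\omega r(x)^2)$.*

*Proof.* For continuous $\psi\ge0$ on $\partial D$, the function $x\mapsto\mathbb E\psi(z(x,\xi_1))$ is a double layer potential and hence harmonic. Its lower limit at $z_0\in\partial D$ is at least $\psi(z_0)/2$, because half of the directions point out of a supporting half-space at $z_0$. The maximum principle gives item 1.

For item 2, let $f$ be $r(x)$ times the Minkowski functional of $D-x$. It is convex and $1$-Lipschitz. If $\nu$ is an inner unit normal at $z\in\partial D$, then $-r(x)\nu/\langle\nu,x-z\rangle$ is a subgradient of $f$ at all positive multiples of $z-x$, and its norm is at least $r(x)$. So if $z(x,Z/|Z|)$ is not flat and $|Z|\le2\sqrt d$, then
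$$Z\in K_f\big(2\sqrt d\,\delta/r(x),\ \omega r(x)/2\big).$$
The event $|Z|\le2\sqrt d$ has probability at least $3/4$ and is independent of $Z/|Z|$. Now apply Lemma 2.2 and item 1. ∎

## 3 Dependence on the starting point

Let $R_k(x,\eta)=\sup\{|X_k^y-X_k^x|:y\in\overline D\cap\mathbb B(x,\eta)\}$. One step increases this radius by a factor of at most $1+L$.

### 3.1 Polynomial stretching for the exact distance

In this subsection $\bar r=r$. For $x\in D$ put
$$m(\sigma)=\mathbb E\,r(x+\sigma Z),\qquad s(x)=\sup\{\sigma\ge0:\ m(\sigma)\ge\sigma\}.$$
The function $m$ is concave, $r(x)-\sigma\sqrt d\le m(\sigma)\le r(x)$, and $m(s(x))=s(x)$. With $r=r(x)$ and $s=s(x)$, we obtain
$$\frac r{2\sqrt d}\le s\le r,\qquad m(\sigma)\ge r\Big(1-\frac\sigma s\Big)\ \ (\sigma\le s),\qquad m(\sigma)\le r-\sigma\frac{r-s}s\ \ (\sigma\ge s).\tag{3.1}$$

**Proposition 3.1.** *There are absolute constants $c_0,C_0>0$ with the following property. If $x\in D$, $0<\eta\le d^{-C_0}r(x)$, and*
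$$T=\inf\{k:R_k(x,\eta)>d^{C_0}\eta\}\in\mathbb N\cup\{\infty\},$$
*then $\mathbb P(\tau_T^x>c_0s(x)^2)\ge1/2$.*

*Proof.* The diameter plays no role here, so we may assume $x=0$ and $r(0)=1$. Let $c_0=10^{-5}$, $t_0=c_0s^2$ and $N=\sup\{k:\tau_k\le t_0\}$. We discard seven events of probability at most $1/20$ each, and show that $N<\infty$ and $T>N$ on what remains.

*Step 1: the central walk.* The process $r(B_t)-1$ is a supermartingale. By (3.1) and the Gaussian Poincaré inequality, $\mathbb E|r(B_t)-1|\le\sqrt t/s+\sqrt t\le2\sqrt{c_0}$ for $t\le t_0$. Doob's inequality therefore allows us to assume
$$1/2\le r(B_t)\le3/2\qquad\text{for all }t\le t_0.\tag{3.2}$$
It also gives $\mathbb P(\rho_1\le t)\le\mathbb E|B_t|^4\le2d^2t^2$, whence $\mathbb E\rho_1^{-1}\le3d$. So we may assume
$$\textstyle\sum_{k=1}^d\rho_k^{-1}\le60d^2.\tag{3.3}$$
Then $\sum_{k\le d}\rho_k\ge1/60>4t_0$, and (3.2) forces $N<d$.

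For $\omega\in(0,1]$ let $\eta_\omega=c\,\omega^2d^{-12}$ with $c$ small. Apply Lemma 2.3 at the times $k-2$, $2\le k<d$. After discarding probability $1/20$, we get
$$X_k\notin K_r(\eta_\omega,\omega)\qquad\text{for all }2\le k\le N.\tag{3.4}$$
We use (3.4) for two deterministic values of $\omega$, the first of which is $1/d$.

*Step 2: a time grid.* Let $\delta=d^{-C}\le t_0/2$ be so small that $2\delta d^2/\eta_{1/d}^2\le1/20$. By Doob's inequality we may assume $|B_{\tau_k+v}-X_k|\le\eta_{1/d}$ for all $k<d$ and $v\le2\delta$. Let $\mathcal T=\delta\mathbb N\cap(0,2t_0]$. For each $2\le k\le N$, (3.4) provides $t\in\mathcal T$ with
$$t\ge\tau_k+\delta\qquad\text{and}\qquad|\nu(B_t)-\nu(X_k)|\le1/d.\tag{3.5}$$

For $t\in\mathcal T$ put $\alpha_t=\langle\nu(B_t),B_t\rangle/t$ and $\phi(\sigma)=r(\sigma B_t/\sqrt t)$. The function $\phi$ is concave, and $\sqrt t\,\alpha_t$ is a supergradient at $\sqrt t$. Thus
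$$\phi(2\sqrt t)-\phi(\sqrt t)\le t\alpha_t\le\phi(\sqrt t)-1 .$$
By (3.1), Gaussian concentration and $\#\mathcal T\le d^C$, we may assume that $|\phi(\sigma)-1|\le\sigma(1/s+C\sqrt{\log d})$ for all $t\in\mathcal T$ and $\sigma\in\{\sqrt t,2\sqrt t\}$. As $s\le1$, this yields
$$|\alpha_t|\le\frac{C\sqrt{\log d}}{s\sqrt t},\qquad t\in\mathcal T.\tag{3.6}$$

*Step 3: the linearized walk and a Brownian bridge.* Fix $2\le j<d$ and a standard basis vector $e$. Let $\Delta_j=e$, and for $j\le k<d$ let
$$\theta_k=\frac{\langle\nu(X_k),\Delta_k\rangle}{r(X_k)}\mathbf 1_{\{r(X_k)\ge1/2\}},\qquad\Delta_{k+1}=\Delta_k+\theta_k(X_{k+1}-X_k).$$
Put $\theta(v)=\theta_k$ for $v\in(\tau_k,\tau_{k+1}]$, $j\le k<d$, and $\theta(v)=0$ otherwise. This is a predictable functional of the path of $B$, and $|\theta|\le2^d$ for every continuous path. Let $Q(v)=\int_0^v\theta^2$. For $t\in\mathcal T$ and $v\le t$ define
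$$b_v=\big\langle\nu(B_t),B_v-\tfrac vtB_t\big\rangle,\qquad I_t(v)=\int_0^v\theta\,db .$$
The integral is a finite sum.

Condition on $B_t$ and on the component of the bridge $(B_v-\frac vtB_t)_{v\le t}$ orthogonal to $\nu(B_t)$. Then $b$ is a one-dimensional Brownian bridge. Moreover, $B_v$ is a deterministic function of $v$ plus $b_v\nu(B_t)$, so $\theta$ is a predictable functional of $b$.

On $[0,t-\delta]$, the law of $b$ has density at most $\sqrt{t/\delta}\le d^C$ with respect to Wiener measure. Under Wiener measure, $I_t$ is a martingale with quadratic variation $Q\le4^d$. The exponential martingale inequality therefore gives, for $l=0,\dots,d$ and $z>0$,
$$\mathbb P\big(\exists\, v\le t-\delta:\ |I_t(v)|\ge 2^lz,\ Q(v)\le4^l\big)\le 2d^Ce^{-z^2/2}.$$
There are at most $d^C$ choices of $(l,t,j,e)$. So we may assume that, for all $t,j,e$,
$$|I_t(v)|\le C\sqrt{\log(d)\,(1+Q(v))},\qquad v\le t-\delta.\tag{3.7}$$

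*Step 4: a Gronwall argument.* Let $2\le j\le k\le N$. By Cauchy–Schwarz and (3.3),
$$|\Delta_k|\le1+\sum_{i=j}^{k-1}|\theta_i|\,r(X_i)\le1+8d\sqrt{Q(\tau_k)}.\tag{3.8}$$
With $t$ as in (3.5),
$$\langle\nu(B_t),\Delta_k\rangle=\langle\nu(B_t),e\rangle+\alpha_t\int_0^{\tau_k}\theta(v)\,dv+I_t(\tau_k).$$
The middle integral is at most $\sqrt{tQ(\tau_k)}$ in absolute value. Hence (3.2) and (3.5)–(3.8) imply
$$\theta_k^2\le Cs^{-2}\log(d)\,(1+Q(\tau_k)).$$
Since $Q(\tau_{k+1})-Q(\tau_k)=\theta_k^2(\tau_{k+1}-\tau_k)$, induction gives
$$1+Q(\tau_k)\le\exp\big(Cs^{-2}\log(d)\,\tau_k\big)\le d^C,\qquad k\le N.$$
Now $\Delta_k=J_{j,k}e$, where $J_{j,k}=(\mathrm{Id}+\xi_k\nu(X_{k-1})^\top)\cdots(\mathrm{Id}+\xi_{j+1}\nu(X_j)^\top)$. By (3.8), there is a deterministic $\Gamma=d^C$ with $\|J_{j,k}\|\le\Gamma$ for all $2\le j\le k\le N$.

*Step 5: the nonlinear walk.* Assume (3.4) also for $\omega=1/(2d\Gamma)$. Choose $C_0$ with $d^{C_0}\ge8\Gamma/\eta_\omega$. For $|y|\le\eta$ put $E_k=X_k^y-X_k$, so that $|E_k|\le4\eta$ for $k\le2$. If $2\le k\le N$ and $|E_k|\le\eta_\omega$, then (2.1), applied at both points, and (3.4) give
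$$r(X_k^y)-r(X_k)=\langle\nu(X_k),E_k\rangle+\epsilon_k,\qquad|\epsilon_k|\le\omega|E_k|.$$
Moreover,
$$E_k=J_{2,k}E_2+\sum_{j=2}^{k-1}\epsilon_jJ_{j+1,k}\,\xi_{j+1}.$$
By induction, $|E_k|\le4\Gamma\eta+d\omega\Gamma\cdot8\Gamma\eta=8\Gamma\eta\le\eta_\omega$ for all $k\le N$ and all $|y|\le\eta$. Hence $T>N$, and so $\tau_T>t_0$. ∎

The next lemma shows that each such stretching is accompanied by definite progress towards the boundary.

**Lemma 3.2.** *Let $W(x)=\mathbb E[(\tau^x)^{1/4}]$. Then $c\,s(x)^{1/2}\le W(x)\le Cs(x)^{1/2}$. In the situation of Proposition 3.1,*
$$\mathbb E\big[W(X_T^x)\mathbf 1_{\{T<\infty\}}\big]\le(1-c)W(x).$$

*Proof.* We claim that $\mathbb P(\tau^x>t)\le(16s^2/t)^{1/3}$. This is trivial for $t<4s^2$. Comparison with a half-space gives $\mathbb P(\tau^x>t)\le r/\sqrt t$, which settles the case $r\le4s$. In the remaining case, (3.1) gives $m(\sqrt t)\le-\sqrt t\,r/(4s)$. Since $\operatorname{Var}r(x+B_t)\le t$, Chebyshev's inequality yields $\mathbb P(\tau^x>t)\le16s^2/r^2$. The geometric mean of the two bounds, with weights $2/3$ and $1/3$, proves the claim.

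The claim gives the upper bound for $W$, and Proposition 3.1 gives the lower bound. They also show that $c_0s^2<\tau_T^x\le\tau^x\le1024s^2$ with probability at least $1/4$. By the strong Markov property,
$$W(x)-\mathbb E\big[W(X_T^x)\mathbf 1_{\{T<\infty\}}\big]=\mathbb E\big[(\tau^x)^{1/4}-(\tau^x-\tau^x_T)^{1/4}\big]\ge c\,s^{1/2}\ge cW(x).\qquad∎$$

### 3.2 Stability for infinitely many steps

**Definition 3.3.** Let $\gamma\ge1$. We call $\bar r$ *$\gamma$-stable* if, for all $p\in(0,\frac1{2d}]$ and all $x\in D$ with $r(x)\ge p$, the following holds with probability at least $1-p$:
$$\sum_{k=0}^\infty\ \sup_{y\in\overline D\cap\mathbb B(x,p^\gamma)}\big|\bar r(X_k^y)-\bar r(X_k^x)\big|\le p.\tag{3.9}$$

The function $\Psi$ in (1.1) is continuous and strictly decreasing, and by symmetry
$$2\Psi(\beta)=\mathbb E\log\big((1+|u|)(1-\beta|u|)\big).\tag{3.10}$$
Thus $\Psi(1/2)>0>\Psi(1)$, and $\beta_d\in(1/2,1)$ is well defined. We write $a(u)=1+\max\{u,\beta u\}$.

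**Theorem 3.4.**

1. *The exact distance is $\gamma$-stable with $\gamma=C\log d$.*
2. *If $\beta>\beta_d$, then $\bar r$ is $\gamma$-stable for some $\gamma$ depending only on $d$, $\beta$ and $L$.*

*Proof.* In case 1 we take $\beta=L=1$. In case 2, the constants in this proof may depend on $d,\beta,L$. There are $\vartheta,\omega\in(0,1)$ with
$$\mathbb E\big[(a(u)+\omega)^\vartheta\big]\le1-\omega.\tag{3.11}$$
In case 1, (2.2) shows that $\vartheta=1/2$ and $\omega=1/(16d)$ work. In case 2, this follows from $\Psi(\beta)<0$ by choosing first $\vartheta$ and then $\omega$ small.

Fix $p$ and $x$, write $X_k=X_k^x$, and let $q=p/5$. All constants, as well as $d$, $1/\omega$ and $1/q$, are at most $p^{-C}$. By Lemma 2.4 there is $\delta=p^C\le p$ such that $X_\infty$ is $(\delta,\omega)$-flat with probability at least $1-q$. Choose $\delta_1=p^C$ with
$$16\delta_1(\omega q)^{-1/\vartheta}\le\delta,\qquad 8d\beta^{-2}(4\delta_1/\delta)^{1/2}\le q,$$
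and let $S=\inf\{k:r(X_k)\le\delta_1\}$. By Lemma 2.1, $S$ is almost surely finite, and $\mathbb P(S>k_1)\le q$ for $k_1=\lceil Cd\log(1/p)\rceil$.

*Before time $S$.* We claim that for $\gamma$ as in the theorem and $\eta=p^\gamma$,
$$\mathbb P\Big((1+L)\sum_{k=0}^SR_k(x,\eta)\le\delta_1\Big)\ge1-2q.\tag{3.12}$$
In case 2 this follows from $R_k\le(1+L)^k\eta$.

In case 1, let $A=2d^{C_0}$ and $T_0=0$. If $T_j<\infty$, let $T_{j+1}-T_j$ be the time $T$ of Proposition 3.1 for the centre $X_{T_j}$, the radius $A^j\eta$, and the directions after $T_j$. Otherwise let $T_{j+1}=\infty$. Then $R_k(x,\eta)\le A^j\eta$ for $k\le T_j$.

Take $j_1=\lceil C\log(1/p)\rceil$, so that $A^{j_1}\le p^{-C\log d}$. For a suitable $\gamma=C\log d$ we have
$$A^{j_1}\eta\le\delta_1\min\{d^{-C_0},(2k_1+2)^{-1}\}.$$
Hence Lemma 3.2 applies at time $T_j$ on $\{T_j<S\}$, for every $j\le j_1$. On this event $W(X_{T_j})\ge cd^{-1/4}\delta_1^{1/2}$ by (3.1). Iterating the lemma gives
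$$\mathbb P(T_{j_1}<S)\le Cd^{1/4}\delta_1^{-1/2}(1-c)^{j_1}\le q,$$
provided the constant in $j_1$ is large. This proves (3.12).

*After time $S$.* For $k\ge S$ let
$$\Pi_k=\prod_{i=S+1}^k\big(a(\langle\nu(X_S),\xi_i\rangle)+\omega\big).$$
By (3.11), $\mathbb E[(\sum_{k\ge S}\Pi_k)^\vartheta]\le1/\omega$. By Lemma 2.1, $\mathbb E|X_\infty-X_S|^{1/2}\le8d\beta^{-2}\delta_1^{1/2}$. So with probability at least $1-5q$, the point $X_\infty$ is flat, the event in (3.12) occurs, and
$$\sum_{k\ge S}\Pi_k\le\frac\delta{16\delta_1},\qquad|X_\infty-X_S|\le\frac\delta4 .$$
We work on this event. For $z\in\overline D\cap\mathbb B(X_S,\delta/4)$, the boundary point $z-r(z)\nu(z)$ lies in $\mathbb B(X_\infty,\delta)$. Hence $|\nu(z)-\nu(X_S)|\le\omega$. By (2.1), for every unit vector $\xi$,
$$r(z+\bar r(z)\xi)\le r(z)\big(a(\langle\nu(X_S),\xi\rangle)+\omega\big).$$
Induction on $k\ge S$ now shows, for all $y\in\overline D\cap\mathbb B(x,\eta)$, that
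$$r(X_k^y)\le2\delta_1\Pi_k,\qquad|X_k^y-X_S|\le\delta_1+2\delta_1\sum_{i=S}^{k-1}\Pi_i\le\delta/4 .$$
The sum in (3.9) is therefore at most $\delta_1+\delta/8\le p$. ∎

## 4 Error analysis

### 4.1 Upper bounds

Put $\mathfrak b=1+M\|h_1\|_\infty/d$, with $\mathfrak b=1$ if $h_1=0$. Let $\lambda=4d\Lambda\mathfrak b$ and
$$\mathcal E_{n,M}=\mathbb E\Big[\sup_{x\in D}\big|\bar w_{n,M}(x)-\mathbb E\bar w_{n,M}(x)\big|\Big].$$

We use two facts on empirical processes [9, Lemma 3.4.2 and Theorem 2.5.6]. Let $P_n$ be the empirical measure of $n$ independent samples from $P$. Let $\mathcal F$ be a class of measurable functions with $\|F\|_{L^2(P)}<\sigma$ and $|F|\le A$. Let $N_{[\,]}(\epsilon)$ be its $L^2(P)$-bracketing number, and put $J=\int_0^\sigma\sqrt{1+\log N_{[\,]}(\epsilon)}\,d\epsilon$. Then
$$\mathbb E\sup_{F\in\mathcal F}|P_nF-PF|\le C\Big(\frac J{\sqrt n}+\frac{AJ^2}{\sigma^2n}\Big),\tag{4.1}$$
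and $\mathcal F$ is a Donsker class if $J<\infty$.

**Proposition 4.1.** *If $\bar r$ is $\gamma$-stable, then*
$$\mathcal E_{n,M}\le C\Big(\sqrt{\frac{\gamma d\log\lambda}n}+\frac{\mathfrak b\,\gamma d\log(\lambda n)}n\Big).$$
*For fixed $M$, the fields $\sqrt n(\bar w_{n,M}-\mathbb E\bar w_{n,M})$ converge weakly in $\ell^\infty(D)$ to a tight Gaussian field.*

*Proof.* Let $F_x=f_x-h_0(0,x)$, so that $\bar w_{n,M}(x)-\mathbb E\bar w_{n,M}(x)=P_nF_x-PF_x$. Note that
$$\Sigma_x:=\frac1d\sum_{k\ge0}\bar r(X_k^x)^2=\mathbb E[\tau^x_\infty\mid\xi_1,\xi_2,\dots].$$
Lemma 2.1 and $\mathbb E|X_M^x-x|^2\le d\,\mathbb E\tau^x$ therefore give
$$|F_x|\le2\mathfrak b,\qquad\|F_x\|_2<\min\{4,\lambda r(x)^{1/2}\}.\tag{4.2}$$

*Local oscillations.* Let $p\le1/\lambda$ and $r(x)\ge p$, and denote the summands in (3.9) by $\kappa_k$. Suppose (3.9) holds and $|y-x|\le p^\gamma$. Then for all $k$,
$$|X_k^y-X_k^x|\le2p,\qquad|\tau_k^y-\tau_k^x|\le U:=2\sum_{i\ge1}\kappa_{i-1}\rho_i .$$
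Consequently,
$$|F_y-F_x|\le\Lambda(U+3p)(1+\Sigma_x)+2p+2\Lambda\sum_{i\ge1}\kappa_{i-1}V_i .$$
The $\kappa_i$ and $\Sigma_x$ depend only on the directions, and $\mathbb E\rho_1^2,\ \mathbb EV_1^2\le C$ (see [3, Lemma 4.7]). Condition on the directions and apply Minkowski's inequality, using the bound $4\mathfrak b$ where (3.9) fails. We obtain a random variable $O_{x,p}$ with
$$\sup_{y\in D\cap\mathbb B(x,p^\gamma)}|F_y-F_x|\le O_{x,p},\qquad\|O_{x,p}\|_2\le C\lambda\sqrt p.\tag{4.3}$$
Any subset of $D$ is covered by at most $p^{-2\gamma d}$ balls of radius $p^\gamma$ centred in that subset.

*Layers.* Let $H=\gamma d\log\lambda$ and $p_j=\lambda^{-2^{j+3}}$. Put $D_0=\{r\ge p_0\}$ and $\sigma_0=4$. For $j\ge1$ put $D_j=\{p_j\le r<p_{j-1}\}$ and $\sigma_j=\lambda^{-2^j}$. By (4.2), $\|F_x\|_2<\sigma_j$ on $D_j$.

For $\epsilon\le\sigma_j$, use the brackets $[F_x-O_{x,p},F_x+O_{x,p}]$ with $p=\min\{p_j,c\epsilon^2/\lambda^2\}$. They show that the class $\{F_x:x\in D_j\}$ satisfies
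$$\log N_{[\,]}(\epsilon)\le C\gamma d\big(2^j\log\lambda+\log(\sigma_j/\epsilon)\big).$$
Hence (4.1) yields
$$\mathbb E\sup_{x\in D_j}|P_nF_x-PF_x|\le C\Big(\sigma_j\sqrt{2^jH/n}+\mathfrak b\,2^jH/n\Big).\tag{4.4}$$
Let $j_*$ be the least $j$ with $p_j\le(\lambda n)^{-C_1}$, where $C_1$ is a large absolute constant. Then $2^{j_*}\log\lambda\le C\log(\lambda n)$. The sum of (4.4) over $j\le j_*$ thus satisfies the asserted bound.

*The remaining boundary layer.* For $j>j_*$, cover $D_j$ by at most $p_j^{-2\gamma d}$ balls $\mathbb B(x,p_j^\gamma)$ with $x\in D_j$. On such a ball $|F_y|\le G:=|F_x|+O_{x,p_j}$. By (4.2), (4.3) and the choice of $C_1$,
$$n\,\mathbb P(G>1/n)\le C\lambda^2n^3p_{j-1}\le p_{j-1}^{1/2}=p_j^{1/4}.$$
Let $l=\lceil8\gamma d\rceil+4$. The probability that $G>1/n$ for at least $l$ of the $n$ samples is at most $p_j^{l/4}$. Summing over all balls and all $j>j_*$ gives at most $\sum_{j>j_*}p_j\le1/n$.

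Outside this exceptional event, $|P_nF_y|\le(1+2\mathfrak bl)/n$ whenever $r(y)<p_{j_*}$. For these $y$ we also have $|PF_y|\le1/n$ by (4.2). So the layer contributes at most $C\mathfrak b\gamma d/n$, which proves the bound on $\mathcal E_{n,M}$.

Finally, each class $\{F_x:r(x)\ge p_j\}$ has a finite bracketing integral and is Donsker. The preceding estimates also show
$$\limsup_{n\to\infty}\sqrt n\,\mathbb E\sup_{x\in D:\,r(x)<p_j}|P_nF_x-PF_x|\le C\sum_{i>j}\sigma_i\sqrt{2^iH},$$
which tends to $0$ as $j\to\infty$. The fields are therefore asymptotically tight in $\ell^\infty(D)$, and the finite-dimensional central limit theorem identifies the limit. ∎

**Theorem 4.2.** *Let $\bar r=r$. For all $n,M\in\mathbb N$,*
$$\mathcal E_{n,M}\le C\Big(\sqrt{\frac{d\log(d)\log\lambda}n}+\frac{\mathfrak b\,d\log(d)\log(\lambda n)}n\Big).$$
*If $h_1=0$, then for all $n\in\mathbb N$ and $M\in\mathbb N\cup\{\infty\}$,*
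$$\mathcal E_{n,M}\le C\sqrt{\frac{d\log(d)\log(d\Lambda)}n}.$$
*In both cases the central limit theorem of Proposition 4.1 holds.*

*Proof.* Combine Theorem 3.4 and Proposition 4.1. If $h_1=0$, let $H=d\log(d)\log\lambda$. For $n<H$, use $\mathcal E_{n,M}\le2$. For $n\ge H$, we have $\log(\lambda n)\le C\log\lambda+\log(n/H)$, so the second term is at most $C\sqrt{H/n}$. ∎

Together with item 3 of Lemma 2.1, this gives the following complexity bounds.

**Corollary 4.3.** *Let $\bar r=r$, $\varepsilon\in(0,1)$ and $\ell=\log(6d\Lambda/\varepsilon)$. Then $\mathbb E[\sup_D|w-\bar w_{n,M}|]\le\varepsilon$ in each of these cases:*

1. $h_1=0$, $\ 16d\ell\le M\le\infty$, *and* $n\ge Cd\log(d)\log(d\Lambda)\,\varepsilon^{-2}$;
2. $M=\lceil16d\ell\rceil$ *and* $n\ge Cd\log(d)\,(\ell\varepsilon^{-2}+\ell^2\varepsilon^{-1})$.

### 4.2 A lower bound

We use Sudakov minoration for Rademacher sums [8, Section 6.4]. If $t_1,\dots,t_N\in[-1,1]^n$ have mutual Euclidean distances at least $A$, and the $\epsilon_i$ are independent uniform signs, then
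$$\mathbb E\max_j\sum_{i=1}^n\epsilon_it_{j,i}\ge c\min\{A\sqrt{\log N},A^2\}.\tag{4.5}$$

**Proposition 4.4.** *Let $d\ge4$, let $D$ be a ball of diameter $1$, and let $\bar r=r$ and $h_1=0$. There is a time-independent $h_0$ with $\Lambda=\sqrt d$ such that for every $n$,*
$$\mathbb E\Big[\sup_D|w-\bar w_{n,M}|\Big]\ge c\min\{1,\sqrt{d/n}\}$$
*for $M=\infty$ and for all sufficiently large $M$.*

*Proof.* We work in the unit ball and rescale at the end. Let $m=\lfloor d/2\rfloor$, and let $y',y''\in\mathbb R^m$ be the first two blocks of $m$ coordinates of $y$. Take
$$h_0(t,y)=\sin\big(\kappa\sqrt m\,\langle y',y''\rangle\big)$$
with a small absolute constant $\kappa\le1/2$. After rescaling, its Lipschitz constant is at most $\sqrt d$.

Choose at least $\max\{2,e^{cd}\}$ unit vectors $v\in\mathbb R^m$ with pairwise inner products in $[-1/2,1/2]$. For a small absolute constant $\delta$, let $x_v=((1-\delta)v,0)$, $z_v=X_\infty^{x_v}$ and $U_v=\sqrt m\langle z_v',z_v''\rangle$. The joint law of the $z_v$ is invariant under a common orthogonal transformation of the second block. Averaging over such transformations shows that $U_v$ is symmetric, that $\mathbb EU_v^6\le15$, and that
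$$\mathbb E(U_v-U_{\tilde v})^2=\mathbb E\big\|z_v'z_v''^{\top}-z_{\tilde v}'z_{\tilde v}''^{\top}\big\|_{\mathrm{HS}}^2\ge\mathbb E\big[|z_v''|^2\operatorname{dist}(z_v',\mathbb Rz_{\tilde v}')^2\big].$$

Let $v\ne\tilde v$. Since $\mathbb E|z_v-x_v|^2=1-|x_v|^2\le2\delta$, the distance on the right is at least $1/2$ with probability at least $9/10$. Also $|z_v-x_v|\ge\delta$, and Lemma 2.4 gives
$$\mathbb P(|z_v''|\le c|z_v-x_v|)\le2\,\mathbb P(|\xi_1''|\le c)\le1/2 .$$
Thus $\|U_v-U_{\tilde v}\|_2\ge c$. Using $|\sin t-t|\le|t|^3/6$ and taking $\kappa$ small, we see that the centred variables $f_{x_v}=\sin(\kappa U_v)$ have mutual $L^2$-distances at least $c$.

By Hoeffding's inequality, the sample vectors in $[-1,1]^n$ of two of these variables are at distance at least $c\sqrt n$, except with probability $e^{-cn}$. Keep $N=\max\{2,\lfloor e^{c'\min\{n,d\}}\rfloor\}$ of the vectors $v$, with $c'$ a small absolute constant. Then all pairs are separated with probability at least $c$. Symmetrization and (4.5) prove the claim for $M=\infty$. Only finitely many starting points were used, so dominated convergence extends it to large $M$. ∎

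## 5 The threshold for modified distances

Fix $\beta<\beta_d$. For $L>1$, let $\varphi\colon[0,\infty)\to[0,\infty)$ be the continuous function with $\varphi(1)=\beta$ whose graph zigzags between the lines $s\mapsto\beta s$ and $s\mapsto s$, with slopes $L$ and $-L$ in turn. It satisfies $\varphi(qs)=q\varphi(s)$, where
$$q=\frac{(L-\beta)(L+1)}{(L-1)(L+\beta)}>1 .$$
Every interval $[s,qs]$ contains a point where $\varphi(t)=t$ and a point where $\varphi(t)=\beta t$. The function $\bar r=\varphi\circ r$ is an $L$-Lipschitz $(\beta,0)$-distance. We fix $L$ so large that
$$\log q<\min\{\Psi(\beta),-\Psi(1)\},\qquad\mathbb E\log\big(\big|L|u|-1\big|/3\big)>0.\tag{5.1}$$
The second condition can be met because $u$ has a bounded density on $[-1/2,1/2]$.

Near a flat piece of the boundary, the height of the walk follows the recursion
$$s_j=s_{j-1}+u_j\varphi(s_{j-1}),\tag{5.2}$$
where the $u_j$ are independent copies of $u$. Each fixed orbit tends to zero. Nevertheless, every interval has a fixed chance of containing an orbit that escapes.

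**Lemma 5.1.** *There are $p_*,C_*>0$, depending only on $d,\beta,L$, with the following property. Let $\delta>0$ and let $J\subseteq(0,\delta]$ be a nondegenerate compact interval. With probability at least $p_*$, some orbit of (5.2) starting in $J$ satisfies $s_k\ge\delta$ and $\sum_{j<k}s_j\le C_*\delta$ for some $k$.*

*Proof.* Constants in this proof may depend on $d,\beta,L$. Let $J_j$ be the image of $J$ after $j$ steps, and let $T=\inf\{j:\max J_j\ge q\min J_j\}$. Let $(\hat s_j)$ be the orbit of one fixed point of $J$. As in Lemma 2.1, $\mathbb E[(\sum_j\hat s_j)^{1/2}]\le C\delta^{1/2}$. Before time $T$, all orbits from $J$ are bounded by $q\hat s_j$.

For $j<T$, the interval $J_j$ contains at most two corners of $\varphi$, so
$$|J_{j+1}|\ge|J_j|\,\big|L|u_{j+1}|-1\big|/3 .$$
On $\{T=\infty\}$, (5.1) and the law of large numbers would give $|J_j|\to\infty$, whereas $|J_j|\le q\hat s_j\to0$. Hence $T<\infty$ almost surely.

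Let $a_-(u)=1+\min\{u,\beta u\}$, and define
$$G_j^-=\min J_T\prod_{i=1}^j\big(q\,a_-(u_{T+i})\big),\qquad G_j^+=q\min J_T\prod_{i=1}^j\frac{a(u_{T+i})}q .$$
Since $\mathbb E\log a_-(u)\le\Psi(1)$, (5.1) shows that $\log G_j^+$ and $\log(G_j^+/G_j^-)$ are random walks with positive drift. So $G_j^+/G_j^-\ge q$ for all $j$ with a probability $2p_*>0$ that does not depend on $J$ or $\delta$.

On this event, $[G_j^-,G_j^+]$ contains both $[G_j^-,qG_j^-]$ and $[G_j^+/q,G_j^+]$. The next step multiplies some point of the first interval by $a_-(u_{T+j+1})$, and some point of the second by $a(u_{T+j+1})$. By continuity, the image of $[G_j^-,G_j^+]$ covers $[G_{j+1}^-,G_{j+1}^+]$.

Let $l$ be the first index with $G_l^+\ge\delta$. Taking preimages, we find an orbit from $J$ with $s_{T+l}=G_l^+$ and
$$\sum_{j<T+l}s_j\le q\sum_{j\ge0}\hat s_j+\sum_{j\ge0}G_j^+\mathbf 1_{\{G_j^+<\delta\}}.$$
A transient random walk spends uniformly bounded expected time in intervals of length one, so the last sum has mean at most $C\delta$. For large $C_*$, the right-hand side therefore exceeds $C_*\delta$ with probability at most $p_*$. ∎

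**Lemma 5.2.** *Let $D$ be the interior of a convex polytope and let $\bar r=\varphi\circ r$. Let $O\subseteq\overline D$ be relatively open with $O\cap\partial D\ne\emptyset$. Let $I\subseteq D$ be a nondegenerate compact segment that is not parallel to any facet. Then almost surely there are $k\in\mathbb N_0$ and $y\in I$ with $X_k^y\in O$.*

*Proof.* Let $A$ be the event in question, let $x$ be an endpoint of $I$, and let $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$. Almost surely $X_k^x\in D$ for all $k$. By Lemma 2.4, the limit $X_\infty^x$ almost surely lies in the relative interior of a facet.

The function $\bar r$ is locally piecewise affine in $D$. So the image of $I$ after $k$ steps contains a segment starting at $X_k^x$. Its direction satisfies $\Delta_k=\Delta_{k-1}+c_{k-1}\xi_k$ for an $\mathcal F_{k-1}$-measurable number $c_{k-1}$. Since $u$ has no atoms, induction shows that almost surely no $\Delta_k$ is orthogonal to a facet normal.

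Now let $z$ be any point in the relative interior of a facet with inner unit normal $\nu$. Choose $\delta>0$ so that $r(y)=\langle\nu,y-z\rangle$ on $\mathbb B(z,(C_*+1)\delta)$. Consider any segment in $D\cap\mathbb B(z,\delta)$ that is not parallel to this facet. The heights of walks started on it follow (5.2) as long as they have travelled a distance of at most $C_*\delta$. By Lemma 5.1, with probability at least $p_*$ one of these walks reaches $\{r>\delta/2\}$.

At the first such time, select one such walk. By continuity, it can be chosen from a fixed countable dense set of starting points. The selected walk later enters $O$ with probability at least
$$\min_{\{r\ge\delta/2\}}\mathbb P(X_\infty^y\in O)>0,$$
where positivity holds because the harmonic measure of $O\cap\partial D$ is positive and continuous in $y$. Thus every such segment has a point that reaches $O$ with probability bounded below by a positive number depending on $z$, but not on the segment.

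For all large $k$, the image of $I$ contains such a segment for $z=X^x_\infty$. Hence $\liminf_k\mathbb P(A\mid\mathcal F_k)>0$ almost surely. Lévy's zero-one law gives $\mathbb P(A)=1$. ∎

**Theorem 5.3.** *Let $h_1=0$.*

1. *Let $\beta>\beta_d$. There is a constant $K$, depending only on $d,\beta,L,\Lambda$, such that for every $D$ as in Section 1, every $L$-Lipschitz $(\beta,0)$-distance, all $n\in\mathbb N$ and all $M\in\mathbb N\cup\{\infty\}$,*
$$\mathbb E\Big[\sup_D|w-\bar w_{n,M}|\Big]\le K\big(n^{-1/2}+e^{-\beta^2M/(16d)}\big).$$
2. *Let $\beta<\beta_d$, let $D$ be the interior of a convex polytope, let $\bar r=\varphi\circ r$, and let $h_0(t,y)=g(y)$. Then for every $n\in\mathbb N$,*
$$\liminf_{M\to\infty}\mathbb E\Big[\sup_D|w-\bar w_{n,M}|\Big]\ge\max_{\partial D}g-\min_{\partial D}g .$$

*Proof.* Item 1 follows from Theorem 3.4, Proposition 4.1 and Lemma 2.1.

For item 2, extend $w$ continuously to $\overline D$, fix $\varepsilon>0$, and let $O=\{w>\max_{\partial D}g-\varepsilon\}$. Choose a segment $I_0$ as in Lemma 5.2 on which $w<\min_{\partial D}g+\varepsilon$. Enumerate its nondegenerate subsegments whose endpoints have rational parameters. Write $X^{y,i}$ for the walks of the $i$-th sample.

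For $i=1,\dots,n$ in turn, let $T_i$ be the first $k$ such that $X_k^{y,i}\in O$ for some $y\in I_{i-1}$. This is finite by Lemma 5.2, because $I_{i-1}$ is independent of the $i$-th sample. Let $I_i$ be the first enumerated subsegment of $I_{i-1}$ that $y\mapsto X_{T_i}^{y,i}$ maps into $O$. It exists by continuity. Let $x_*$ be the midpoint of $I_n$. Then $X_{T_i}^{x_*,i}\in O$ for every $i$.

The construction uses the $i$-th sample only up to time $T_i$. By the strong Markov property, each walk continues from $X_{T_i}^{x_*,i}$ with fresh directions. Dominated convergence gives
$$\lim_{M\to\infty}\mathbb E\,\bar w_{n,M}(x_*)=\frac1n\sum_{i=1}^n\mathbb E\,w\big(X_{T_i}^{x_*,i}\big)\ge\max_{\partial D}g-\varepsilon .$$
Since $w(x_*)<\min_{\partial D}g+\varepsilon$ and $\varepsilon$ is arbitrary, the claim follows. ∎

**Remark 5.4.**

(i) Evaluating (3.10) gives $\beta_3\approx0.597$, and a Taylor expansion gives $1-\beta_d\sim\sqrt{\pi/(2d)}$ as $d\to\infty$. The value $\beta=1/3$ used for the network constructions in [1, 3] is subcritical in every dimension. A $(\beta,0)$-distance is also a $(\beta,\delta)$-distance in their sense for every $\delta>0$. Hence some growth in $M$ is unavoidable under the hypotheses of [3, Theorem 4.9]. This is consistent with their results, in which $n$ is chosen after $M$.

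(ii) With a source term, some dependence on $M$ is necessary even for $\bar r=r$. Take $h_0=0$ and $h_1=1$, and pick $y\in D$ with $r(y)<\frac12\max r$. The sphere $\partial\mathbb B(y,r(y))$ contains a boundary point and, by concavity, a point where $r>r(y)$. So it contains a point $y'=y+r(y)e$ with $r(y')=r(y)$. The directions $e,-e,e,\dots$ keep the walk on $\{y,y'\}$.

Almost surely, $(\xi_k)$ contains arbitrarily long stretches that are arbitrarily close to this pattern. Moreover, $x\mapsto X_k^x$ maps $\overline D$ onto itself, since each step maps every chord parallel to its direction continuously into itself and fixes the endpoints. So some walk from $D$ is at $y$ when such a stretch begins. It follows that $\sup_D\bar w_{n,M}\to\infty$ almost surely as $M\to\infty$, for every $n$.

(iii) We do not decide the critical case $\beta=\beta_d$, nor whether the logarithmic gap between Theorem 4.2 and Proposition 4.4 can be closed.
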